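# A short proof of specified-time convergence for sampled-data distributed optimization over directed graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou, Lv, Wen and Wen proved that a sampled-data algorithm solves a resource allocation problem at a prescribed time on every strongly connected directed graph. Their proof constructs a Lyapunov function from the cost gap and an observer error, and obtains its contraction from a gradient-dominance inequality. This paper gives a shorter proof that involves no values of the cost function. A linear change of variables splits the algorithm into an integrator and a stable filter driven by the same gradient error. Summing one inequality then shows that this error is square summable. The argument covers all the step sizes of the original theorem, as well as larger ones. A geometric rate and the undirected case follow from the same relations.

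## I. Introduction

Distributed optimization asks the agents of a multi-agent network (MAN) to minimize a sum of private costs while communicating only with their neighbors [1]. A basic instance is economic dispatch, in which generators share a fixed demand. There the allocation should remain feasible throughout the computation and should become optimal by a deadline.

Several kinds of guarantee address the deadline. For finite-time algorithms [2], the bound on the settling time depends on the initial state. Fixed-time algorithms [3], [4] remove that dependence. Using the shrinking sampling intervals of [5], Zhou, Lv, Wen and Wen [6] obtained an algorithm whose settling time is chosen freely, and which preserves feasibility even on unbalanced directed graphs. Their main result is [6, Theorem 1]. All numbered references to [6] are to its arXiv version.

The proof in [6] has three stages. It first estimates the increments of the observer error and of the cost, and balances the resulting terms in a composite Lyapunov function. It then derives a gradient-dominance inequality from convexity, strong convexity and an orthonormal expansion. Finally, it combines the two into a contraction. Later work on multi-coalition allocation also uses a composite Lyapunov function [7], and cost gap plus estimator error is a standard potential for inexact gradient methods [8]. We know of no other proof of the theorem.

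The proof given here replaces these stages by a change of variables and a summation, and it offers three gains. First, the descent inequality, the composite Lyapunov function, the orthonormal expansion and gradient dominance are not needed. Second, the only information required about the costs is one application of the mean value theorem. Third, the step-size condition becomes a single, weaker inequality.

The underlying ideas have precedents. The change of variables is a virtual sequence of the kind used for delayed gradients and error feedback [9], [10]. The summation is an elementary form of the circle criterion for an integrator in series with a stable system [11]. Sector bounds and passivity have been applied to other optimization algorithms in [12]–[14]. Our contribution is to exhibit this structure in the algorithm of [6] and to derive the theorem from it. No result of [6]–[14] is assumed.

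Section II fixes the setting. Section III proves the theorem for directed MANs, and Section IV treats undirected ones. Section V compares the step-size conditions on an example, and Section VI concludes.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $\mathbf 1$ for the all-ones vector, $I$ for an identity matrix and $\otimes$ for the Kronecker product. A matrix is Schur if its eigenvalues all have modulus less than one.

## II. Preliminaries and problem formulation

### A. Preliminaries

Let $\mathcal G$ be a directed graph without loops on the agents $1,\dots,n$, where $n\ge2$. Put $a_{ij}=1$ if agent $i$ receives information from agent $j$, and $a_{ij}=0$ otherwise. The degrees are $d_i^{\rm in}=\sum_j a_{ij}$ and $d_i^{\rm out}=\sum_j a_{ji}$. The out-degree Laplacian is
$$L=\operatorname{diag}(d_1^{\rm out},\dots,d_n^{\rm out})-[a_{ij}].$$
The following fact is standard.

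**Lemma 1.** *If $\mathcal G$ is strongly connected, then $\ker L^T=\operatorname{span}\{\mathbf 1\}$. Equivalently, $\operatorname{range}L=\mathbf 1^\perp$.*

*Proof.* We have $(L^Tv)_i=\sum_j a_{ji}(v_i-v_j)$, so $L^T\mathbf 1=0$. If $L^Tv=0$, the maximum of $v$ passes from a node to all its out-neighbors. Hence $v$ is constant. ∎

### B. Problem formulation

Agent $i$ has a state $x_i\in\mathbb R$ and a cost $f_i$. Let $f(x)=\sum_i f_i(x_i)$ and $C=\mathbf 1^Tx(0)$.

**Assumption 1.** Each $f_i$ is twice differentiable with $f_i''\ge l_0>0$, and $\nabla f$ is Lipschitz with constant $l$.

Then $f$ has a unique minimizer $x^*$ subject to $\mathbf 1^Tx=C$. The gradient $g^*=\nabla f(x^*)$ is a multiple of $\mathbf 1$, so $L^Tg^*=0$.

For any $x$, put $y=\nabla f(x)-g^*$. By the mean value theorem, $y_i=c_i(x_i-x_i^*)$ with $c_i\in[l_0,l]$. Consequently,
$$l_0\|x-x^*\|\le\|y\|,\qquad \|y\|^2\le l\,y^T(x-x^*).\tag{1}$$

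**Problem 1.** Given $T_c>0$, steer the agents by a distributed algorithm so that $x(t)\to x^*$ as $t\uparrow T_c$ and $\mathbf 1^Tx(t)=C$ on $[0,T_c]$. Here $x(T_c)$ denotes the left limit.

## III. Specified-time distributed optimization for directed MANs

In the algorithm of [6], agent $i$ keeps an auxiliary variable $\xi_i$ and an estimate $\psi_{im}$ of each derivative $f_m'(x_m)$, all initially zero. For $t\in[t_k,t_{k+1})$,
$$\begin{aligned}
x_i(t)&=x_i(0)-d_i^{\rm out}\xi_i(t_k)+\sum_j a_{ij}\xi_j(t_k),\\
\dot\xi_i(t)&=\frac{\beta}{t_{k+1}-t_k}\Big(d_i^{\rm out}\psi_{ii}(t_k)-\sum_j a_{ji}\psi_{ij}(t_k)\Big),\\
\dot\psi_{im}(t)&=\frac{1}{t_{k+1}-t_k}\bigg(\frac{\sum_j a_{ij}\psi_{jm}(t_k)+a_{im}f_m'(x_m(t_k))}{d_i^{\rm in}+a_{im}}-\psi_{im}(t_k)\bigg).
\end{aligned}\tag{2}$$
The step size is $\beta>0$, and the sampling instants are
$$t_0=0,\qquad t_k=t_{k-1}+\frac{6T_c}{\pi^2k^2}.\tag{3}$$
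Thus $t_k\uparrow T_c$.

From now on a subscript $k$ denotes the value of a vector at time $t_k$. Stack the $\psi_{im}$ lexicographically into $\psi\in\mathbb R^{n^2}$, and define matrices $J$, $H$ and $M$ by
$$J=\mathbf 1\otimes I_n,\qquad (Hv)_i=d_i^{\rm out}v_{ii}-\sum_j a_{ji}v_{ij},\qquad (Mv)_{im}=\frac{\sum_j a_{ij}v_{jm}}{d_i^{\rm in}+a_{im}}.$$
Our $L,H,M$ are the matrices $\mathcal{L_O},\hat{\mathcal L}_0,\mathcal M$ of [6]. The definitions give $\|J\|=\sqrt n$, $HJ=L^T$ and $((I-M)Jg)_{im}=a_{im}g_m/(d_i^{\rm in}+a_{im})$. Integrating (2) over one sampling interval therefore yields
$$x_k=x_0-L\xi_k,\qquad \xi_{k+1}=\xi_k+\beta H\psi_k,\qquad \psi_{k+1}=M\psi_k+(I-M)J\nabla f(x_k).\tag{4}$$

The next fact is needed even to state the theorem. It appears in [6] without proof.

**Lemma 2.** *If $\mathcal G$ is strongly connected, then $M$ is Schur.*

*Proof.* Suppose $Mv=\mu v$ with $v\neq0$ and $|\mu|\ge1$. Choose $m$ with $r=\max_i|v_{im}|>0$. At any node $i$ attaining this maximum,
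$$(d_i^{\rm in}+a_{im})\,r\le\sum_j a_{ij}|v_{jm}|\le d_i^{\rm in}\,r.$$
So $a_{im}=0$, and all in-neighbors of $i$ attain the maximum too. By strong connectivity every node attains it. Then $m$ has no out-neighbor, a contradiction. ∎

Hence $I-M$ is invertible, and $W=\sum_{j\ge0}(M^T)^jM^j\succeq I$ is the unique solution of $M^TWM-W=-I$. As in [6], put
$$b=n\big(2\|M^TW\|^2+\|W\|\big).$$
The last sentence of the following theorem is [6, Theorem 1].

**Theorem 1.** *Let Assumption 1 hold and let $\mathcal G$ be strongly connected. Algorithm (2), (3) solves Problem 1 whenever*
$$\kappa:=\beta l\|L\|\Big(\tfrac12\|L\|+\sqrt{2b}\,\|H\|\Big)<1.\tag{5}$$
*In particular, it solves Problem 1 whenever*
$$\beta\le\min\bigg\{\frac{1}{2\|H\|^2\big(1+4l^2b\|L\|^2+2l\|L\|^2\big)},\ \frac{1}{4\big(2l^2b\|L\|^2+l\|L\|^2\big)},\ 1\bigg\}.\tag{6}$$

*Proof.* Since $\mathbf 1^TL=0$, every $x_k$ is feasible. Since $x(t)=x_k$ on $[t_k,t_{k+1})$ and $t_k\uparrow T_c$, it suffices to show that $x_k\to x^*$.

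By Lemma 1, $x^*=x_0-L\xi^*$ for some $\xi^*$. Define
$$y_k=\nabla f(x_k)-g^*,\qquad s_k=(I-M)^{-1}(\psi_k-Jg^*),\qquad z_k=\xi_k-\xi^*+\beta Hs_k.$$
In these variables, (4) becomes
$$s_{k+1}=Ms_k+Jy_k,\qquad z_{k+1}=z_k+\beta L^Ty_k,\qquad x_k-x^*=-Lz_k+\beta LHs_k.\tag{7}$$
The first and third relations follow by substitution. For the second, $HJg^*=L^Tg^*=0$ gives $H\psi_k=H(I-M)s_k$, so that $z_{k+1}-z_k=\beta H(s_{k+1}-Ms_k)=\beta HJy_k$.

Square the first relation of (7) in the $W$-norm, and use $2uv\le\frac12u^2+2v^2$ on the cross term:
$$\begin{aligned}
s_{k+1}^TWs_{k+1}-s_k^TWs_k&=-\|s_k\|^2+2s_k^TM^TWJy_k+y_k^TJ^TWJy_k\\
&\le-\tfrac12\|s_k\|^2+b\|y_k\|^2.
\end{aligned}\tag{8}$$
Squaring the second relation and inserting the third gives the identity
$$y_k^T(x_k-x^*)=\frac{\|z_k\|^2-\|z_{k+1}\|^2}{2\beta}+\frac\beta2\|L^Ty_k\|^2+\beta y_k^TLHs_k.\tag{9}$$

Fix $N$, and let $Y=(\sum_{k=0}^N\|y_k\|^2)^{1/2}$ and $S=(\sum_{k=0}^N\|s_k\|^2)^{1/2}$. Summing (8) gives $S\le c+\sqrt{2b}\,Y$, where $c=(2s_0^TWs_0)^{1/2}$. Now sum (9), using (1) on the left and the Cauchy–Schwarz inequality on the right:
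$$\frac{Y^2}{l}\le\frac{\|z_0\|^2}{2\beta}+\frac\beta2\|L\|^2Y^2+\beta\|L\|\|H\|\,Y\big(c+\sqrt{2b}\,Y\big).\tag{10}$$
This says that $(1-\kappa)Y^2$ is at most an affine function of $Y$ whose coefficients do not depend on $N$. Under (5), $Y$ is therefore bounded in $N$. Thus $y_k\to0$, and $x_k\to x^*$ by (1).

Finally, (6) implies $\beta l\|L\|^2\le\frac14$, $\beta\|H\|^2\le\frac12$ and $\beta l^2b\|L\|^2\le\frac18$. Keeping the first bound and multiplying the other two, we obtain
$$\beta l\|L\|^2\le\tfrac14,\qquad \beta l\sqrt b\,\|L\|\|H\|\le\tfrac14.\tag{11}$$
Hence $\kappa\le\frac18+\frac{\sqrt2}{4}<\frac12$, and (5) holds. ∎

**Remark 3.1.** The correction $\beta Hs_k$ accounts for the gradient information still travelling through the observers. Once it is added to $\xi_k$, the update uses the exact gradient, which is why (9) telescopes. The only estimate shared with [6] is (8). It is inequality (15) there, applied to a different signal, and it is the source of the constant $b$ in the statement.

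**Remark 3.2.** The matrix $W$ serves only to match condition (6). Let $\bar s$ and $\bar y$ list the $\ell^2$ norms, over $0\le k\le N$, of the individual coordinates of $s_k$ and $y_k$. Since $M$ and $J$ have nonnegative entries, (7) and the triangle inequality give $\bar s\le|s_0|+M\bar s+J\bar y$ entrywise. Multiplying by the nonnegative matrix $(I-M)^{-1}=\sum_jM^j$ gives
$$S\le\big\|(I-M)^{-1}|s_0|\big\|+\gamma Y,\qquad \gamma=\|(I-M)^{-1}J\|.$$
So $\sqrt{2b}$ may be replaced by $\gamma$ in (5). This is the known fact that the gain of a positive system is its static gain [15].

**Remark 3.3.** The proof uses the costs only through (1) and $L^Tg^*=0$. It therefore covers some nonconvex costs, such as $f_i'(u)=u(2+\sin u)$ with $C=0$, $l_0=1$ and $l=3$. It also allows any initial observer state, and any sampling instants increasing to $T_c$.

The schedule (3) samples infinitely often before $T_c$. To avoid this, [6] also considers following (3) for $k\le k_\epsilon$ and using a constant sampling period afterwards. The accuracy at $T_c$ is then governed by the convergence rate, which can be read off from (8) and (9).

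Let $\lambda_2$ be the smallest nonzero eigenvalue of $L^TL$. Since $\xi^*$ is determined only up to $\ker L$, we may choose it so that $z_0\perp\ker L$. Put
$$\rho=l\beta^2\|L\|^2\|H\|^2,\qquad U_k=\frac{\|z_k\|^2}{2\beta}+6\rho\,s_k^TWs_k,\qquad \varepsilon=\frac14\min\Big\{\frac1{\|W\|},\ \beta l_0\lambda_2\Big\}.$$

**Corollary 1.** *Let Assumption 1 and (6) hold, and let $\mathcal G$ be strongly connected. Then, for all $k$,*
$$f(x_k)-f(x^*)\le4(1-\varepsilon)^kU_0.$$
*With the modified schedule, $f(x(T_c))-f(x^*)\le4(1-\varepsilon)^{k_\epsilon}U_0$.*

*Proof.* Let $q_k=y_k^T(x_k-x^*)$, so that $\|y_k\|^2\le lq_k$ and $l_0\|x_k-x^*\|^2\le q_k$. By (11), $\frac\beta2\|L^Ty_k\|^2\le\frac18q_k$ and $6\rho b\|y_k\|^2\le\frac38q_k$. Also,
$$\beta y_k^TLHs_k\le\sqrt{\rho q_k}\,\|s_k\|\le\tfrac14q_k+\rho\|s_k\|^2.$$
Hence (8) and (9) give
$$U_k-U_{k+1}\ge\tfrac14q_k+2\rho\|s_k\|^2.\tag{12}$$
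By (7), $z_k$ stays orthogonal to $\ker L$, and
$$l_0\lambda_2\|z_k\|^2\le l_0\|Lz_k\|^2\le2q_k+2\rho\|s_k\|^2.$$
Thus $\varepsilon U_k\le\frac14q_k+\frac74\rho\|s_k\|^2\le U_k-U_{k+1}$, and so $U_k\le(1-\varepsilon)^kU_0$.

Convexity, the equality $g^{*T}(x_k-x^*)=0$ and (12) give $f(x_k)-f(x^*)\le q_k\le4U_k$. With the modified schedule, $x(T_c)=x_k$ for some $k\ge k_\epsilon$. ∎

**Remark 3.4.** The corresponding exponent in [6, Corollary 1] is $\min\{1/(4\|W\|),\ \beta l_0\lambda_2/8\}$, which is at most $\varepsilon$. The prefactor there is different from $4U_0$, and we make no comparison between the two prefactors.

## IV. Specified-time distributed optimization for undirected MANs

When $\mathcal G$ is undirected, $L=L^T$ and no observer is needed. The reduced-order algorithm of [6] starts from $\xi(0)=0$ and is
$$x(t)=x(0)-L\xi(t_k),\qquad \dot\xi(t)=\frac{\beta}{t_{k+1}-t_k}L\nabla f(x(t_k)),\qquad t\in[t_k,t_{k+1}).\tag{13}$$
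Its convergence is proved in [6, Theorem 2] for $\beta\le1/(l\|L\|^2)$. The argument of Section III gives the usual step-size range of gradient descent, which is twice as large.

**Theorem 2.** *Let Assumption 1 hold and let $\mathcal G$ be undirected and connected. Algorithm (13), (3) solves Problem 1 whenever $0<\beta<2/(l\|L\|^2)$.*

*Proof.* Feasibility follows as before. With $z_k=\xi_k-\xi^*$ and $s_k=0$, the last two relations of (7) hold, and hence so does (9). Summing it gives
$$\Big(1-\tfrac12\beta l\|L\|^2\Big)Y^2\le\frac{l\|z_0\|^2}{2\beta}.$$
So $y_k\to0$, and $x_k\to x^*$ by (1). ∎

This range cannot be enlarged. For $f_i(u)=lu^2/2$, the error satisfies $x_{k+1}-x^*=(I-\beta lL^2)(x_k-x^*)$. If $\beta\ge2/(l\|L\|^2)$, it does not decay along an eigenvector for the largest eigenvalue of $L$.

## V. Numerical example

Take the three generator costs used in [6]. They are quadratic with leading coefficients $0.096$, $0.072$ and $0.105$, so $l=0.21$. We connect the generators by the directed ring $1\to2\to3\to1$, for which all the constants can be computed by hand. Here $\|L\|^2=3$ and $\|H\|^2=2$.

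After a permutation of coordinates, $M$ consists of three copies of the map $(v_1,v_2,v_3)\mapsto(v_3/2,v_1,v_2)$. On each copy, $W=\operatorname{diag}(4,3,2)$ and $(I-M)^{-1}\mathbf 1=(4,5,6)^T$. Hence $\|W\|=4$, $\|M^TW\|=3$, $b=66$ and $\gamma^2=77$. The resulting limits on the step size are as follows.

| Condition | Limit on $\beta$ (rounded) |
|---|---|
| (6), from [6] | $0.0067$ |
| (5) | $0.161$ |
| (5) with $\gamma$ in place of $\sqrt{2b}$ | $0.207$ |

Condition (5) admits steps about 24 times larger than (6) on this network. The reason is that its limit decreases like $b^{-1/2}$, whereas the limit in (6) decreases like $b^{-1}$.

## VI. Conclusion

The algorithm of Zhou, Lv, Wen and Wen is an integrator and a stable filter in feedback with a sector-bounded gradient. In coordinates that display this structure, their specified-time convergence theorem follows by summing two elementary relations. The same relations give a wider step-size range, a geometric rate and the undirected result. We have not determined the largest admissible step size for a general directed graph.
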